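\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\bf \Large Linear Classifiers on Functional Manifolds:\\[2pt] Generic Optimality and the Price of Measurement Error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Manifold methods for classifying curves rest on the expectation that they outperform linear classifiers built on functional principal components. We determine when this is so. Suppose that the curves lie on an unknown manifold of dimension $d$ and that the class probability is an arbitrary $\beta$-H\"older function on it. For fully observed curves we prove that, on almost every manifold, the ordinary linear principal component classifier is universally consistent and attains the nonparametric minimax rate $n^{-\beta/(2\beta+d)}$. It uses no geometric information, not even $d$. For curves observed with noise at $J$ points, we find the exact minimax rate among linear classifiers. It is $n^{-\beta/(2\beta+d)}+K_J^{-\beta/d}$, where $K_J$ measures the number of principal components above the noise level, and the lower bound holds on every manifold. Linear classifiers then lose a power of $J$ against nearest neighbors, and converge at best logarithmically if the curves are analytic. Finally, under smooth phase variation with two or more parameters, least squares linear classifiers have no polynomial rate, however rough the template is.
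\end{abstract}

\section{Introduction}
Two views of functional data lead to two kinds of classifiers. In the first, a curve is a point of a linear space. It is reduced by functional principal component analysis (FPCA), and a linear or quadratic rule is applied to its principal component (PC) scores \citep{DH12,DH13,KS19}. The guarantees for these rules concern Gaussian or closely related models. They include asymptotically perfect classification \citep{DH12,BCT18} and minimax rates \citep{WSCL21}. Similarly, the minimax theory of functional linear regression takes the linear model to be correct, from \citet{HH07} to the recent results for discrete observations of \citet{YY26}.

In the second view, the curves lie on a nonlinear manifold of low dimension, as happens under phase variation \citep{CM12}. \citet{LY21} obtained polynomial rates for local linear regression on such a manifold. \citet{TZ25} proposed a supervised embedding followed by a multivariate classifier, and \citet{TJZ26} developed a semi-supervised method. These works give upper bounds for nonlinear procedures. They leave open the comparison that motivates them, namely how much a linear classifier loses when the data do lie on a manifold. The experiments of \citet{TZ25} point in both directions: the linear centroid classifier fails on their Swiss rolls and torus, but is the best method on their time warping model.

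In this article, we make this comparison at the level of minimax rates. Our starting point is a pair of observations in \citet{TZ25}. Their Remark~1 contrasts unfolding a manifold with the kernel trick, which lifts data to a larger space. Their Example~2 exhibits a one-dimensional functional manifold with infinitely many PCs. We show that such a manifold has typically performed the kernel trick already. Its first $K$ PC scores approximate smooth functions on the manifold as well, up to a constant, as any $K$ functions can. As a result, the linear FPCA classifier is minimax optimal among \emph{all} classifiers for fully observed curves. ``Typically'' means that the conclusion holds with probability one after an arbitrarily small Gaussian perturbation of any given manifold in a smoothness class.

The lifting is carried by PCs with very small variances, and measurement error hides them. We compute the resulting loss exactly, in order of magnitude, for the best linear classifier. For instance, take a surface with three derivatives, curves with two derivatives, and a Lipschitz class probability. A linear classifier then needs $J\asymp n^4$ observations per curve to reach the optimal rate, whereas $J\asymp n^{1/2}\log n$ suffice for nearest neighbors. Thus the advantage of nonlinear methods is real and large, but on almost every manifold it is entirely due to measurement error. Multi-parameter phase variation is treated separately, and is shown to be even less favorable to linear rules.

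Several ideas are borrowed. Density of the linear functionals is the universality of a kernel in the sense of \citet{St01}, and our notion of ``almost every'' is modeled on prevalence \citep{HSY92}. For a purely Gaussian manifold, the basis coefficients of a curve are random features, whose approximation power is well studied \citep{RR07,Ba17,RuR17}. Here the features are not designed by the statistician. They contain an arbitrary deterministic part, their scales decay, and they are observed with noise. Our lower bound uses the counting of sign patterns, as in \citet{Wa68} and \citet{Ma99}. Linear separability after a \emph{learned} embedding was studied by \citet{VG18}. We are not aware of earlier optimality results, or sharp lower bounds, for linear classifiers applied directly to curves on a manifold.

Section~\ref{sc_model} presents the model and the lifting property, and Section~\ref{sc_est} defines the classifier. Section~\ref{sc_theo} contains the main theorems, and Section~\ref{sc_dis} discusses their scope. All proofs are in the Appendix.

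\section{Functional Manifolds as Feature Maps}\label{sc_model}
\subsection{Model and Synthetic Examples}
Let $\M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d$, with its volume normalized to one. A functional manifold is a continuous map $x:\M\times[0,1]\to\R$, and $x_z=x(z,\cdot)$ is the curve at $z$. We consider independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of $(X,Y)$, where
\[
X=x_Z,\qquad Y\in\{0,1\},\qquad P(Y=1\mid Z)=\eta(Z).
\]
The variable $Z\in\M$ is latent, and $\M$, $d$, $x$ and $\eta$ are unknown. Every curve, including the one to be classified, is observed as
\begin{equation}\label{eq_obs}
\tilde X=\big(X(t_j)+\sigma\xi_j\big)_{j=1}^J,\qquad t_j=(j-1/2)/J,
\end{equation}
where $\sigma>0$ is fixed and the $\xi_j$ are standard normal, independent of each other and of $(Z,Y)$. We write $J=\infty$ when $X$ itself is observed.

The excess risk of a classifier $H$ is
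\[
\Ex(H)=P(H\ne Y)-E\min\{\eta(Z),1-\eta(Z)\}.
\]
We call $H$ linear if it is the indicator that an affine function of the observed curve is positive. A linear procedure is any training algorithm whose output is such a classifier. Fix $R>1$. For $\beta>0$, let $\mathcal P_\beta$ contain the laws of $(Z,Y)$ such that $Z$ has a density in $[1/R,R]$ and $\eta-1/2$ has H\"older norm of order $\beta$ at most $R$. No linear structure is imposed on $\eta$.

\begin{exa}\label{exa1}
The Swiss rolls and the torus of \citet{TZ25} lie in a three-dimensional subspace of $L^2[0,1]$. Affine functionals of $X$ then form a four-dimensional space of functions of $Z$. For a general $\eta$, linear classifiers are inconsistent.
\end{exa}

\begin{exa}\label{exa2}
Let $\M=\R/\mathbb Z$ and $x_z(t)=g(t-z)$, where $g$ is periodic with Fourier coefficients $|\hat g_k|\asymp |k|^{-\alpha}$, $\alpha>1$. If $Z$ is uniform, the PC scores are multiples of $\cos(2\pi kZ)$ and $\sin(2\pi kZ)$. Linear regression on the scores is therefore a Fourier series estimator of $\eta$, although $Z$ is never computed.
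\end{exa}

We shall see that Example~\ref{exa2} is the typical one, in every dimension and without any symmetry.

\subsection{Generic Manifolds and the Lifting Property}
Let $u_1,u_2,\ldots$ be the orthonormal Laplace--Beltrami eigenfunctions of $\M$, ordered by eigenvalue. Let $\phi_1=1$ and $\phi_l(t)=\sqrt2\cos\{(l-1)\pi t\}$ for $l\ge2$. We describe the smoothness of $x$ by two sequences.
\begin{itemize}
\item[(A)] The sequences $(a_i)$ and $(b_l)$ are positive, $a_1=b_1=1$, and $i^pa_i$ and $l^qb_l$ are nonincreasing for some $p,q>1$.
\end{itemize}
Let $\mathcal X$ be the space of all maps
\begin{equation}\label{eq_class}
x(z,t)=\sum_{i,l\geq1}a_ib_l\theta_{il}u_i(z)\phi_l(t),\qquad
\|\theta\|_*^2=\sup_{I,L\ge1}\frac1{IL}\sum_{i\le I}\sum_{l\le L}\theta_{il}^2<\infty .
\end{equation}
With $a_i=i^{-p}$ and $b_l=l^{-q}$, this is a Nikol'skii space of mixed smoothness, with $\rho=d(p-1/2)$ derivatives in $z$ and $\nu=q-1/2$ derivatives in $t$. We call this the \emph{polynomial profile}. Multiplying these sequences by $\exp(1-i^{1/d})$ and $\exp(1-l)$ gives an \emph{exponential profile}, for which the curves are analytic.

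Take any $x^\circ\in\mathcal X$ and any $\varepsilon>0$, and put
\begin{equation}\label{eq_gen}
x=x^\circ+\varepsilon\sum_{i,l\ge1}a_ib_lG_{il}u_i\phi_l ,
\end{equation}
where the $G_{il}$ are independent standard normal variables. Then $x\in\mathcal X$ almost surely, and $x\to x^\circ$ in $\mathcal X$ as $\varepsilon\to0$. A statement holds for \emph{almost every manifold} if it holds with probability one for every choice of $x^\circ$ and $\varepsilon$. The manifold is drawn once and then fixed. Suprema over distributions are taken afterwards, so $\eta$ may depend on $x$.

Write $x_l(z)=\int_0^1x_z\phi_l$. For $\psi\in\R^K$, the function $T\psi=\sum_{l\le K}\psi_lx_l$ on $\M$ is a linear functional of the curve. For $f\in L^2(\M)$, let $f_i=\int fu_i$ and $|f|_s^2=\sum_ii^{2s}f_i^2$. By Weyl's law, $|\cdot|_s$ is equivalent to the norm of the Sobolev space $H^{sd}(\M)$. We use $\|\cdot\|$ for the norm of $L^2(\M)$ and $|\cdot|$ for Euclidean norms. Finally, put
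\begin{equation}\label{eq_KJ}
\Lambda_K=Ka_K^2b_K^2,\qquad K_J=\max\{K\geq 1:\Lambda_K\ge1/J\},\qquad K_\infty=\infty .
\end{equation}
The decreasing sequence $\Lambda_K$ plays the role of the PC variances, and $K_J$ counts those above the noise level. Below, $\lesssim$ and $\asymp$ hide constants that may depend on the model, including $x$, but not on $n$, $J$, $K$ or the law in $\mathcal P_\beta$.

\begin{prop}\label{prop1}
Assume (A) and fix $s\in(1/2,p-1/2)$. For almost every manifold there is $K_0$ with the following property. Let $K\ge K_0$, $k=\lfloor K/6\rfloor$, $f\in L^2(\M)$ and $[f]_k^2=\sum_{i\le k}(i/k)^{2p}f_i^2$. Then there is $\psi\in\R^K$ such that $r=T\psi-\sum_{i\le k}f_iu_i$ is orthogonal to $u_1,\ldots,u_k$, and, uniformly in $f$,
\begin{equation}\label{eq_lift1}
|r|_s\lesssim k^s[f]_k,\qquad \Lambda_K|\psi|^2\lesssim[f]_k^2 .
\end{equation}
In particular, uniformly over $f$ in a H\"older ball of order $\beta<pd$,
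\begin{equation}\label{eq_lift2}
\|f-T\psi\|^2+\Lambda_K|\psi|^2\lesssim K^{-2\beta/d}.
\end{equation}
\end{prop}

The error $K^{-\beta/d}$ in \eqref{eq_lift2} is the order of the Kolmogorov width of the H\"older ball. The bound on $|\psi|$ says that it is achieved with PCs of variance about $\Lambda_K$ or more. Under the polynomial profile, $pd=\rho+d/2$. The condition $\beta<pd$ therefore allows $\eta$ to be smoother than the manifold itself.

\section{Estimation}\label{sc_est}
\subsection{Functional Data Estimation}
Each curve is smoothed by projection on $\phi_1,\ldots,\phi_L$, where $L\le\min(n,J)$. It is represented by the vector
\[
V=\Big(J^{-1}\sum_{j=1}^J\tilde X_j\phi_l(t_j)\Big)_{l\le L}\in\R^L .
\]
For $J=\infty$ we take $V=(\int_0^1X\phi_l)_{l\le L}$.

\subsection{Principal Components and Classification}
Let $\bar V$ and $\hat\Sigma=n^{-1}\sum_i(V_i-\bar V)(V_i-\bar V)^\top$ be the sample mean and covariance. Let $(\hat\lambda_j,\hat v_j)$ be the eigenpairs of $\hat\Sigma$. We keep the PCs whose variances exceed a threshold $\lambda$, and regress the labels on their scores:
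\begin{equation}\label{eq_clf}
\hat f(v)=\bar Y+(v-\bar V)^\top\hat\psi,\qquad
\hat\psi=\sum_{j:\hat\lambda_j>\lambda}\frac{\hat v_j\hat v_j^\top}{\hat\lambda_j}\,\frac1n\sum_{i=1}^n(V_i-\bar V)Y_i .
\end{equation}
The \emph{FPCA classifier} is $\hat H=\one\{\hat f(V)>1/2\}$. It is linear, and $\hat\psi$ is proportional to Fisher's discriminant direction for the retained scores whenever the latter is defined.

\subsection{Tuning Parameters Selection}\label{sc_tune}
The theorems below specify $L$ and $\lambda$ in terms of unknown quantities. To avoid this, train on half of the sample. Then choose $L$ and the number of retained PCs by the misclassification rate on the other half. There are at most $(n+1)^2$ candidates, and they include \eqref{eq_clf} for every $\lambda$. By Hoeffding's inequality and a union bound, the selection adds $O\{(\log n/n)^{1/2}\}$ to the excess risk. This is smaller than the rates below, which are therefore attained without knowledge of $d$, $\beta$, $(a_i)$ or $(b_l)$.

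\section{Theoretical Properties}\label{sc_theo}
The useful thresholds $\lambda$ are much smaller than $1/n$, and we have no control of the higher moments of the standardized scores or of the eigenvalue gaps. We therefore begin with a bound that requires second moments only.

\begin{prop}\label{prop2}
Let $V\in\R^L$ satisfy $E|V|^2<\infty$ and $E(Y\mid Z,V)=\eta(Z)$. Let $L\le n$, $n\ge2$ and $0<\lambda\le1$. With $\Sigma=E(VV^\top)$, put
\[
N=1+\tr\{\Sigma(\Sigma+\lambda I)^{-1}\},\qquad
\Delta=\inf_{\psi\in\R^L}\big[E\{\eta(Z)-V^\top\psi\}^2+\lambda|\psi|^2\big].
\]
Then, for an absolute constant $C$,
\[
E\,\Ex(\hat H)\le C(1+E|V|^2)^{1/2}\Big(\Delta+\frac Nn\Big)^{1/2}+C\,\frac{N\log n}{n}.
\]
\end{prop}

Our first theorem is qualitative.

\begin{theo}\label{theo1}
Under (A), almost every manifold has the following properties.
\begin{itemize}
\item[(a)] The linear functionals $T\psi$ are uniformly dense in $C(\M)$. Hence any two disjoint closed subsets of $\M$ are mapped to sets of curves that are strictly separated by a hyperplane. The map $z\mapsto x_z\in L^2[0,1]$ is injective, and it is a $C^1$ embedding if $p>1+1/d$.
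\item[(b)] For $J=\infty$, $L=n$ and $\lambda=n^{-1/2}$, we have $E\,\Ex(\hat H)\to0$ for every law of $(Z,Y)$ on $\M\times\{0,1\}$.
\end{itemize}
\end{theo}

\citet{TZ25} describe low intrinsic dimension as complementary to the many-PC setting in which linear rules classify perfectly. Theorem~\ref{theo1} shows that on curved manifolds the two typically occur together. Classes with disjoint supports are classified perfectly in the limit by a linear rule, however entangled they are.

The next theorem is our main result. Put $K=\min\{K_J,\lceil n^{d/(2\beta+d)}\rceil\}$, and tune $\hat H$ by
\begin{equation}\label{eq_tune}
\lambda=\Lambda_K,\qquad K\le L\le\min(n,J,JK\Lambda_K).
\end{equation}
The choice $L=K$ is always allowed, and so is $L=n$ when $J=\infty$.

\begin{theo}\label{theo2}
Under (A), the following hold for almost every manifold, all $0<\beta<pd$ and all $n\ge2$.
\begin{itemize}
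\item[(a)] If $J=\infty$, then
\[
\sup_{\mathcal P_\beta}E\,\Ex(\hat H)\ \asymp\ \inf_{H_n}\sup_{\mathcal P_\beta}E\,\Ex(H_n)\ \asymp\ n^{-\beta/(2\beta+d)},
\]
where the infimum is over all procedures, linear or not.
\item[(b)] If $J<\infty$, then
\[
\sup_{\mathcal P_\beta}E\,\Ex(\hat H)\ \asymp\ \inf_{H_n\ \mathrm{linear}}\sup_{\mathcal P_\beta}E\,\Ex(H_n)\ \asymp\ n^{-\beta/(2\beta+d)}+K_J^{-\beta/d}.
\]
\end{itemize}
The lower bounds hold for every $x\in\mathcal X$, even if $x$ is known.
\end{theo}

By (a), no manifold learning method can improve on the order of the worst-case risk of FPCA, even if it is given the latent coordinates. By (b), the rate for linear procedures under noise is
\begin{equation}\label{eq_rates}
n^{-\frac{\beta}{2\beta+d}}+J^{-\frac{\beta}{2\rho+(2\nu+1)d}}\qquad\text{or}\qquad n^{-\frac{\beta}{2\beta+d}}+(\log J)^{-\frac\beta d}
\end{equation}
for the polynomial and exponential profiles, respectively. Smoother curves thus make linear classification \emph{harder}. Under the polynomial profile, the phase transition occurs at $J\asymp n^{\{2\rho+(2\nu+1)d\}/(2\beta+d)}$, which always exceeds $n$ in order.

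The lower bound in (b) follows from a result that needs neither (A) nor a basis. A classifier has degree $r$ if it is the indicator that a polynomial of degree at most $r$ in $\tilde X$ is positive. Quadratic discriminant rules have degree two.

\begin{theo}\label{theo3}
Let $x$ be any functional manifold, let $Z$ be uniform, and let $J<\infty$. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of the matrix $(E\{X(t_j)X(t_{j'})\})_{j,j'\le J}$, padded with zeros. There are $c,c_1>0$, depending only on $\M$, $\beta$ and $R$, such that the following hold for all $K\ge1$.
\begin{itemize}
\item[(a)] If $\omega_{K+1}\le c_1\sigma^2$, there is a law in $\mathcal P_\beta$ under which every linear classifier has $\Ex(H)\ge cK^{-\beta/d}$.
\item[(b)] If $\sum_{j>K}\omega_j\le c_1\sigma^2$, there is a law in $\mathcal P_\beta$ under which every classifier of degree $r$ has $\Ex(H)\ge c\binom{K+r}{r}^{-\beta/d}$.
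\end{itemize}
\end{theo}

\begin{coro}\label{coro1}
Suppose that the curves $x_z$ extend to uniformly bounded holomorphic functions on a fixed complex neighborhood of $[0,1]$. Then, for each fixed $r$ and all $J\ge2$,
\[
\sup_{\mathcal P_\beta}\ \inf_{H\text{ of degree }r}\Ex(H)\gtrsim(\log J)^{-r\beta/d}.
\]
\end{coro}

These bounds apply even with infinitely many training curves. Corollary~\ref{coro1} covers analytic time warping models, such as Example~2 of \citet{TZ25} with finitely many terms. For comparison, we record a routine upper bound for a nonlinear rule; see \citet{LY21} for related bounds.

\begin{prop}\label{prop3}
Suppose that $z\mapsto x_z$ is a $C^1$ embedding into $L^2[0,1]$, and that either $x\in\mathcal X$ or the curves are uniformly Lipschitz. Let $\beta\le1$. There is a fixed $L_0$ such that the $k$-nearest neighbor classifier on $V\in\R^{L_0}$, with $k=\lceil n^{2\beta/(2\beta+d)}\rceil$ and $J\geq L_0$, has expected excess risk $\lesssim n^{-\beta/(2\beta+d)}+(\log n/J)^{\beta/2}$, uniformly over $\mathcal P_\beta$.
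\end{prop}

Condition (A) gives $K_J\le J^{1/3}$. So on every such manifold in $\mathcal X$, the noise term for linear classifiers is at least of order $J^{-\beta/(3d)}$, against $(\log n/J)^{\beta/2}$ for nearest neighbors. For analytic curves, the sampling frequency needed for a given accuracy is polynomial for nearest neighbors, and superpolynomial for classifiers of any fixed degree.

Theorem~\ref{theo3} leaves open whether a rough template, which creates many large PCs, restores polynomial rates under pure phase variation. It does in Example~\ref{exa2}. Matching the first $k$ Fourier coefficients of $\eta$ there gives an affine function of $\tilde X$ with mean squared error $O(k^{-2\beta}+k^{2\alpha}/J)$. Our last result shows that this is special to $d=1$. For a subspace $\mathcal W\subset\R^J$, let $f_{\mathcal W}$ be the population least squares fit of $Y$ on $\{b+w^\top\tilde X:b\in\R,\ w\in\mathcal W\}$. The rules $H_{\mathcal W}=\one\{f_{\mathcal W}>1/2\}$ include the population versions of least squares classifiers based on FPCA, partial least squares or a fixed basis.

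\begin{theo}\label{theo4}
Let $d\ge2$. Suppose that $x(z,t)=g\{\gamma(z,t)\}$ for $z$ in a closed ball $U\subset\M$, where $\gamma$ is infinitely differentiable and $g$ is continuous. Assume that $\nabla_z\gamma(z,t)\ne0$ whenever $\gamma(z,t)$ belongs to the singular support of $g$. Then, for all $\beta,\delta>0$,
\[
\sup_{\mathcal P_\beta}\ \inf_{\mathcal W}\Ex(H_{\mathcal W})\ge J^{-\delta}\qquad\text{for all sufficiently large }J .
\]
\end{theo}

The assumption says only that the rough features of the template move with $z$. The reason for the failure is that a warp converts frequency $k$ on the manifold into frequency $k$ in time. There are about $k^d$ functions of the first kind, but only $k$ of the second.

\section{Discussion}\label{sc_dis}
We have shown that a typical functional manifold is an optimal feature map for itself. A linear classifier then solves the nonparametric problem at the minimax rate, provided that enough PCs are kept and that they can be seen. The number of PCs has to grow with $n$, so a rule that explains a fixed percentage of the variance does not have this property. Under measurement error only about $K_J$ components are available, and this determines the exact loss of linear rules. The expectation of \citet{TZ25} is thus confirmed for noisy curves, and it fails in order of magnitude for fully observed ones.

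The results have limits. The constants in the upper bounds deteriorate as $\varepsilon\to0$ in \eqref{eq_gen}, as Example~\ref{exa1} shows they must. Optimality is proved over H\"older classes without a margin condition, and we do not know whether the FPCA classifier attains the fast rates of \citet{AT07}. Our lower bounds concern linear and polynomial rules, and not general nonlinear functions of the PC scores. Finally, Theorem~\ref{theo4} concerns least squares rules, and its extension to all hyperplanes is open.

\appendix
\section*{Appendix}

\section{Preliminaries and Proof of Proposition~\ref{prop1}}
We use three standard facts about $\M$. First, $\|f\|_\infty\lesssim|f|_s$ for $s>1/2$, and $\|f\|_{C^1}\lesssim|f|_s$ for $s>1/2+1/d$. Second, finite combinations of the $u_i$ are dense in $C(\M)$ and in $C^1(\M)$. Third, on a H\"older ball of order $\beta$, Jackson's inequality gives
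\begin{equation}\label{eq_jack}
\sum_{i>k}f_i^2\lesssim k^{-2\beta/d}.
\end{equation}

\paragraph{Estimates in $\mathcal X$.}
Let $x\in\mathcal X$ and $0\le s<p-1/2$. For $2^jk<i\le2^{j+1}k$, Condition (A) gives $a_i\le2^{-jp}a_k$. Summing over $j\ge0$ and using $2s+1<2p$, we obtain
\begin{equation}\label{eq_A1}
\sum_{i>k}\sum_{l\le L}(i/k)^{2s}a_i^2\theta_{il}^2\lesssim a_k^2\,kL\qquad(k,L\ge1).
\end{equation}
The same dyadic summation in $l$ gives
\begin{equation}\label{eq_A2}
\sum_{i>K}\sum_{l>K}a_i^2b_l^2\theta_{il}^2\lesssim K\Lambda_K .
\end{equation}
Taking $k=1$ in \eqref{eq_A1} and adding the row $i=1$, we also get
\begin{equation}\label{eq_A3}
\sum_{L<l\le2L}|x_l|_s^2\lesssim L^{1-2q}.
\end{equation}
Since $q>1$, it follows that $\sum_l|x_l|_s<\infty$. Hence $x$ is continuous, and $z\mapsto x_z$ is $C^1$ if $p>1+1/d$.

The functions $\phi_1,\ldots,\phi_J$ are orthonormal for the uniform measure on the grid. On the grid, each $\phi_l$ with $l>J$ either vanishes or is a multiple of one of them, with a factor of modulus at most $\sqrt2$. Within a block $mJ<l\le(m+1)J$, different $l$ correspond to different ones. Hence
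\begin{equation}\label{eq_V}
V=(x_l(Z)+e_l(Z))_{l\le L}+\sigma J^{-1/2}\xi',\qquad \xi'\sim N(0,I_L),
\end{equation}
where $\xi'$ is independent of $(Z,Y)$ and $e(z)\in\R^J$ is the aliasing error. Group the blocks dyadically, and use the Cauchy--Schwarz inequality and \eqref{eq_A3} with $s>1/2$. This yields
\begin{equation}\label{eq_alias}
\sup_z|e(z)|\le\sup_z\sqrt2\sum_{m\ge1}\Big\{\sum_{mJ<l\le(m+1)J}x_l(z)^2\Big\}^{1/2}
\lesssim\sum_{j\ge0}2^{j/2}(2^jJ)^{1/2-q}\lesssim J^{-1/2}.
\end{equation}

We shall also use the following consequence of \eqref{eq_A2}. For $L,K\ge1$ and $Z$ with density at most $R$,
\begin{equation}\label{eq_rank}
(x_l(Z))_{l\le L}=V'+V'',\qquad E|V''|^2\lesssim K\Lambda_K,
\end{equation}
where $V'$ takes values in a fixed subspace of dimension at most $2K$. To see this, put in $V'$ the terms of \eqref{eq_class} with $i\le K$ or $l\le K$.

\paragraph{Proof of Proposition~\ref{prop1}.}
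The coefficients of $x$ are $\theta=\theta^\circ+\varepsilon G$. For $y\ge4$, a chi-squared tail bound gives
\[
P(\|G\|_*^2>y)\le\sum_{I,L\ge1}e^{-yIL/4},
\]
which tends to zero as $y\to\infty$. So $\|\theta\|_*<\infty$ almost surely.

Fix $K\ge6$ and $k=\lfloor K/6\rfloor$, and consider the matrix
\[
\mathsf B=\big((i/k)^sa_i\theta_{il}\big)_{i>k,\ l\le K}.
\]
By \eqref{eq_A1}, its squared Hilbert--Schmidt norm is $\lesssim a_k^2kK$. If $w\in\R^K$ is orthogonal to its $k$ leading right singular vectors, then
\begin{equation}\label{eq_leak}
|\mathsf Bw|^2\lesssim a_k^2K|w|^2 .
\end{equation}
Require in addition that $w$ be annihilated by the $k$ rows of $(\theta^\circ_{il})_{i\le k,l\le K}$. These conditions define a subspace of dimension at least $K-2k\ge4k$. Choose $4k$ orthonormal vectors in it, as a measurable function of $(G_{il})_{i>k}$, and let $O$ be the $K\times4k$ matrix with these columns. Then
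\[
(\theta_{il})_{i\le k,l\le K}\,O=\varepsilon G',\qquad G'=(G_{il})_{i\le k,l\le K}\,O .
\]
The matrix $O$ is independent of the first $k$ rows of $G$, so $G'$ is a $k\times4k$ standard Gaussian matrix.

The smallest singular value of a $k\times m$ standard Gaussian matrix, $k\le m$, is at least $\sqrt m-\sqrt k-y$ with probability at least $1-e^{-y^2/2}$ \citep[Theorem~II.13]{DS01}. Take $y=\sqrt k/2$ and apply the Borel--Cantelli lemma. Almost surely, for all large $K$, the smallest singular value of $G'$ is at least $\sqrt k/2$.

On this event, for every $f$ there is $w$ in the range of $O$ such that
\[
\sum_{l\le K}\theta_{il}w_l=\frac{f_i}{a_i}\quad(i\le k),\qquad
|w|^2\le\frac4{\varepsilon^2k}\sum_{i\le k}\frac{f_i^2}{a_i^2}\le\frac{4[f]_k^2}{\varepsilon^2ka_k^2}.
\]
The last step uses $a_k/a_i\le(i/k)^p$. Put $\psi_l=w_l/b_l$. The $i$th coefficient of $T\psi$ is $a_i\sum_l\theta_{il}w_l$, which equals $f_i$ for $i\le k$. By \eqref{eq_leak} and $K\le11k$,
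\[
|r|_s^2=k^{2s}|\mathsf Bw|^2\lesssim k^{2s}[f]_k^2,\qquad
\Lambda_K|\psi|^2\le Ka_K^2|w|^2\lesssim[f]_k^2 .
\]
This proves \eqref{eq_lift1}.

If $f$ lies in a H\"older ball of order $\beta<pd$, then \eqref{eq_jack} and dyadic summation give $[f]_k^2\lesssim k^{-2\beta/d}$. Also $\|r\|\le k^{-s}|r|_s\lesssim[f]_k$. Together with \eqref{eq_jack}, this proves \eqref{eq_lift2}. \qed

\section{Proof of Proposition~\ref{prop2}}
In this section $\lesssim$ hides absolute constants. We may assume $n\ge32\log n$, since otherwise the bound is trivial. Let $\psi$ attain the infimum defining $\Delta$, put $f(v)=v^\top\psi$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm.

\paragraph{Step 1: error in the sample.}
Let $\hat P$ be the projection on the retained eigenvectors, and let $\hat K$ be its rank. The map $\Sigma\mapsto\tr\{\Sigma(\Sigma+\lambda I)^{-1}\}$ is increasing and concave, and $\hat\Sigma\preceq n^{-1}\sum_iV_iV_i^\top$. Therefore
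\[
E\hat K\le2E\tr\{\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\}\le2(N-1).
\]
The vector of fitted values is $\Pi Y$, where $\Pi$ is the projection of $\R^n$ on the constants and the retained scores. The discarded eigenvalues are at most $\lambda$, so $\|(I-\Pi)f\|_n\le\sqrt\lambda\,|\psi|$. Hence
\[
\|\hat f-f\|_n\le\|\Pi(Y-\eta)\|_n+2\|\eta-f\|_n+\sqrt\lambda\,|\psi| .
\]
Conditioning on all $(Z_i,V_i)$ shows that $E\|\Pi(Y-\eta)\|_n^2\le(E\hat K+1)/(4n)$.

Let $\zeta=\hat\psi-\psi$. We have $\lambda|\hat P\zeta|^2\le\zeta^\top\hat\Sigma\zeta\le\|\hat f-f\|_n^2$ and $|(I-\hat P)\zeta|\le|\psi|$. Thus $D=\|\hat f-f\|_n^2+\lambda|\zeta|^2$ satisfies
\begin{equation}\label{eq_D}
ED\lesssim\Delta+N/n .
\end{equation}
Write $W=(1,V^\top)^\top$ and $(\hat f-f)(V)=W^\top\zeta^+$, where $\zeta^+=(\zeta_0,\zeta^\top)^\top$. Averaging over the sample gives $|\zeta_0|\le\|\hat f-f\|_n+|\bar V||\zeta|$. As $\lambda\le1$, it follows that
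\begin{equation}\label{eq_quad}
\zeta^{+\top}\Big(\frac1n\sum_iW_iW_i^\top+\lambda I\Big)\zeta^+\le3(1+|\bar V|^2)D .
\end{equation}

\paragraph{Step 2: transfer to a new curve.}
We use a weighted covariance matrix of the type introduced by \citet{Mar76}. Put $B=n/(16\log n)-1$ and $\Sigma^+=E(WW^\top)$. For a positive definite $S$, let
\[
\ell_S=W^\top S^{-1}W,\qquad \pi_S=B/(B+\ell_S).
\]
The map $S\mapsto\lambda I+E(\pi_SWW^\top)$ is continuous and sends the compact convex set $\{\lambda I\preceq S\preceq\Sigma^++\lambda I\}$ into itself. By Brouwer's theorem it has a fixed point $S$. For this $S$,
\[
E(\pi_S\ell_S)=\tr(I-\lambda S^{-1})\le\tr\{\Sigma^+(\Sigma^++\lambda I)^{-1}\}\le N,
\]
where the last step is eigenvalue interlacing. Let $A=\{\ell_S\le B\}$. We have $\pi_S\ell_S\ge B/2$ outside $A$, and $\pi_S\ge1/2$ on $A$. Hence
\begin{equation}\label{eq_good}
P(A^c)\le2N/B\lesssim N\log n/n,\qquad E(WW^\top\one_A)\preceq2S .
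\end{equation}

The matrix $S^{-1/2}(\lambda I+\pi_SWW^\top)S^{-1/2}$ is positive semidefinite, has mean $I$, and has norm at most $1+B$. By the matrix Chernoff inequality \citep[Theorem~1.1]{Tr12}, the average of $n$ independent copies has smallest eigenvalue below $1/2$ with probability at most
\[
(L+1)\exp[-n/\{8(1+B)\}]\le2/n .
\]
Outside this event, $n^{-1}\sum_iW_iW_i^\top+\lambda I\succeq S/2$, because $\pi_S\le1$. Then \eqref{eq_quad} and \eqref{eq_good} give, for a new observation,
\[
E\{(\hat f-f)^2(V)\one_A\mid\text{training data}\}\le12(1+|\bar V|^2)D .
\]

The excess risk is the expectation of $|2\eta(Z)-1|$ over the event that $\hat H$ differs from $\one\{\eta(Z)>1/2\}$. On that event, $|2\eta(Z)-1|\le\min\{1,2|\hat f(V)-\eta(Z)|\}$. Consequently,
\[
E\,\Ex(\hat H)\le2\sqrt\Delta+2\sqrt{12}\,E\{(1+|\bar V|^2)^{1/2}D^{1/2}\}+P(A^c)+2/n .
\]
The result follows from the Cauchy--Schwarz inequality, \eqref{eq_D} and \eqref{eq_good}. \qed

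\section{Proofs of the Upper Bounds}
\paragraph{Proof of Theorem~\ref{theo1}.}
If $f$ is a finite combination of the $u_i$, then $[f]_k=O(k^{-p})$. By \eqref{eq_lift1}, $|T\psi-f|_s=O(k^{s-p})\to0$. This gives density in $C(\M)$. If $p>1+1/d$, we can take $s>1/2+1/d$ and obtain density in $C^1(\M)$. The first density implies that $z\mapsto x_z$ is injective, and the second that its differential is injective. For strict separation, approximate a continuous function that equals $1$ on one set and $-1$ on the other. This proves (a).

For (b), $C(\M)$ is dense in $L^2$ of the law of $Z$, and the approximating vectors $\psi$ have finitely many coordinates. Hence $\Delta\to0$. Since $x$ is bounded, $E|V|^2=O(1)$ and $N\le1+E|V|^2/\lambda=O(n^{1/2})$. Now apply Proposition~\ref{prop2}. \qed

\paragraph{Upper bounds in Theorem~\ref{theo2}.}
Read $1/J$ as zero if $J=\infty$. By \eqref{eq_KJ} and \eqref{eq_tune}, $1/J\le\Lambda_K=\lambda\le1$ and $L/J\le K\Lambda_K$. We may assume $K\ge K_0$. Otherwise the claimed rate is bounded below by a positive constant.

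Take $\psi$ from \eqref{eq_lift2} with $f=\eta$, and pad it with zeros. By \eqref{eq_V} and \eqref{eq_alias},
\[
\Delta\lesssim\|\eta-T\psi\|^2+(J^{-1}+\Lambda_K)|\psi|^2\lesssim K^{-2\beta/d}.
\]
By \eqref{eq_V}, \eqref{eq_alias} and \eqref{eq_rank}, the mean squared distance from $V$ to a fixed subspace of dimension $2K$ is $\lesssim K\Lambda_K+L/J\lesssim K\lambda$. The eigenvalues of $\Sigma$ beyond the first $2K$ therefore sum to $\lesssim K\lambda$, so $N\lesssim K$. Also $E|V|^2\lesssim1$. Proposition~\ref{prop2} gives
\[
E\,\Ex(\hat H)\lesssim K^{-\beta/d}+(K/n)^{1/2}+K\log n/n\lesssim n^{-\beta/(2\beta+d)}+K_J^{-\beta/d}. \qed
\]

\paragraph{Proof of Proposition~\ref{prop3}.}
A $C^1$ embedding of $\M$ is bi-Lipschitz, and its derivatives in unit directions form a compact subset of $L^2[0,1]$. So the Lipschitz constant of $z\mapsto(x_l(z))_{l>L}$ tends to zero as $L\to\infty$. Hence $z\mapsto(x_l(z))_{l\le L_0}$ is bi-Lipschitz for some $L_0$.

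The discretization error in these coordinates is $O(J^{-1/2})$, by \eqref{eq_alias} or by the Lipschitz property of the curves. With probability $1-O(1/n)$, all $n+1$ noise vectors have norm $\lesssim(\log n/J)^{1/2}$. The density of $Z$ is bounded below. So with probability $1-O(e^{-k/4})$, at least $k$ training points are within distance $\lesssim(k/n)^{1/d}$ of the new $Z$.

On these events, all $k$ selected neighbors are within geodesic distance $\lesssim(k/n)^{1/d}+(\log n/J)^{1/2}$ of $Z$. Given the latent points and the noise, the average of their labels has variance at most $1/k$. Its mean absolute error for $\eta(Z)$ is therefore $\lesssim k^{-1/2}+(k/n)^{\beta/d}+(\log n/J)^{\beta/2}$. The excess risk is at most twice this error. \qed

\section{Proofs of the Lower Bounds}\label{app_low}
Throughout this section $Z$ is uniform. Fix a coordinate cube in $\M$, and split it into $m=h^{-d}$ equal subcubes, where $1/h$ is an integer. Let $\chi_1,\ldots,\chi_m$ be rescaled copies of a smooth function with values in $[0,1]$. Each is supported inside its subcube and equals one on the concentric cube of half the side. Put $v_i=\int\chi_i\asymp1/m$, so that $\sum_iv_i\ge c_0$ for a constant $c_0>0$.

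For $\tau\in[-1,1]^m$, let $\chi_\tau=\sum_i\tau_i\chi_i$. For a small constant $\kappa>0$, all functions $\eta_\tau=1/2+\kappa h^\beta\chi_\tau$ define laws in $\mathcal P_\beta$. For a classifier $H$, put $S_H(z)=E(2H-1\mid Z=z)$. If $\tau\in\{-1,1\}^m$, then under $\eta_\tau$,
\begin{equation}\label{eq_cube}
\Ex(H)=\kappa h^\beta\sum_{i=1}^m\Big(v_i-\tau_i\int\chi_iS_H\Big).
\end{equation}

\paragraph{Proof of Theorem~\ref{theo3}.}
Write $\mathbf x(z)=(x(z,t_j))_{j\le J}$. Let $P_K$ be the projection on the first $K$ eigenvectors of $E(\mathbf x\mathbf x^\top)$, and let
\[
S_H'(z)=E[2H\{P_K\mathbf x(z)+\sigma\xi\}-1].
\]
Suppose that $H=\one\{b+w^\top\tilde X>0\}$ with $|w|=1$. Then $S_H=2\Phi\{(b+w^\top\mathbf x)/\sigma\}-1$, where $\Phi$ is the standard normal distribution function. Hence $|S_H-S_H'|\le|w^\top(I-P_K)\mathbf x|/\sigma$, and
\[
\int|S_H-S_H'|\le\omega_{K+1}^{1/2}/\sigma .
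\]
This is trivially true if $w=0$. For an arbitrary $H$, the total variation distance between two normal laws gives $|S_H-S_H'|\le|(I-P_K)\mathbf x|/\sigma$, so
\[
\int|S_H-S_H'|\le\Big(\sum_{j>K}\omega_j\Big)^{1/2}\Big/\sigma .
\]
With $c_1=c_0^2/16$, we get $\int|S_H-S_H'|\le c_0/4$ in both (a) and (b).

Let $D=\binom{K+r}{r}$, with $r=1$ in case (a). For fixed $\xi$, the map $z\mapsto H\{P_K\mathbf x(z)+\sigma\xi\}$ is the indicator that a polynomial of degree at most $r$ in $P_K\mathbf x(z)$ is positive. These polynomials form a linear space of dimension at most $D$, which depends on neither $H$ nor $\xi$. By Sauer's lemma, they produce at most $(em/D)^D$ patterns on any $m\ge D$ points.

Take $\tau$ uniform on $\{-1,1\}^m$, and independently take $Z_i'$ with density $\chi_i/v_i$, $i\le m$. Move the expectations over $\xi$ and the $Z_i'$ outside the supremum, and apply the maximal inequality for finitely many Rademacher sums. This gives
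\[
E_\tau\sup_H\sum_i\tau_i\int\chi_iS_H'\le\max_iv_i\,\{2mD\log(em/D)\}^{1/2}\lesssim\Big\{\frac Dm\log\frac{em}D\Big\}^{1/2}.
\]
Choose $m\asymp D$ with $m/D$ so large that the left side is at most $c_0/4$. Then some $\tau$ satisfies $\sum_i\tau_i\int\chi_iS_H\le c_0/2$ for all $H$ in the class. By \eqref{eq_cube}, $\Ex(H)\ge\kappa c_0h^\beta/2\asymp D^{-\beta/d}$ for all these $H$. \qed

\paragraph{Proof of Corollary~\ref{coro1}.}
By Bernstein's theorem, the curves are uniformly within $Ce^{-cK}$ of polynomials of degree less than $K$. Hence $\sum_{j>K}\omega_j\lesssim Je^{-2cK}$. Theorem~\ref{theo3}(b) now applies with $K\asymp\log J$. \qed

\paragraph{Lower bounds in Theorem~\ref{theo2}.}
The term $n^{-\beta/(2\beta+d)}$ is the classical bound from Assouad's lemma \citep{Ya99,AT07}. Reveal all latent points to the procedure. Changing one sign of $\tau$ changes the law of the training sample by a Kullback--Leibler divergence $\lesssim nh^{2\beta+d}$. Take $h$ to be a small multiple of $n^{-1/(2\beta+d)}$. The average of \eqref{eq_cube} over $\tau$ and the training sample is then $\gtrsim h^\beta$, for every procedure.

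For the second term, let $K=K_J+1$, so that $J\Lambda_K<1$. In the discrete cosine basis, $J^{-1/2}\mathbf x(Z)$ has coordinates $(x_l(Z)+e_l(Z))_{l\le J}$. By \eqref{eq_alias} and \eqref{eq_rank},
\[
\sum_{j>2K}\omega_j\lesssim JK\Lambda_K+1\lesssim K .
\]
Thus $\omega_{2K+K'}\lesssim K/K'$ for every $K'\geq1$. This is at most $c_1\sigma^2$ when $K'$ is a large constant multiple of $K$. Theorem~\ref{theo3}(a) gives a law under which every linear classifier has excess risk $\gtrsim K_J^{-\beta/d}$. In particular, so does the output of every linear procedure. \qed

\section{Proof of Theorem~\ref{theo4}}
Let $Z$ be uniform, and place the cube of Appendix~\ref{app_low} in the interior of $U$. For $\tau\in[-1,1]^m$, define
\[
F_\tau(t)=\int\chi_\tau(z)\,g\{\gamma(z,t)\}\,dz ,
\]
where $dz$ is the volume measure.

\paragraph{Step 1: $\|F_\tau^{(r)}\|_\infty\le C_rh^{-r}$ for every $r$.}
The set $\mathcal C=\{\gamma(z,t):\nabla_z\gamma(z,t)=0\}$ is compact, and $g$ is smooth near it. Write $g=g_1+g_2$, where $g_1$ is smooth and $g_2$ vanishes on an open set $\mathcal O\supset\mathcal C$. The contribution of $g_1$ to $F_\tau$ has derivatives bounded uniformly in $h$.

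Take a smooth function $\varrho$, compactly supported in $\mathcal O$ and equal to one near $\mathcal C$. Define the smooth time-dependent vector field
\[
A=\{1-\varrho(\gamma)\}\,\partial_t\gamma\,\frac{\nabla_z\gamma}{|\nabla_z\gamma|^2}.
\]
If $g_2$ is smooth, then $(\partial_t-A\cdot\nabla_z)g_2(\gamma)=g_2'(\gamma)\varrho(\gamma)\partial_t\gamma=0$. Integration by parts gives
\[
\frac d{dt}\int g_2(\gamma)\,\varphi\,dz=\int g_2(\gamma)\{\partial_t\varphi-\mathrm{div}(\varphi A)\}\,dz
\]
for every smooth $\varphi(z,t)$ whose support in $z$ is inside $U$. The identity extends to continuous $g_2$ by mollification. Iterate it $r$ times, starting from $\varphi=\chi_\tau$. Since $\|\chi_\tau\|_{C^r}\lesssim h^{-r}$, the claim follows.

\paragraph{Step 2: a class probability that linear functionals cannot detect.}
Let $m'=\lfloor m/2\rfloor-1$. Require that $\int\chi_\tau=0$, and that $F_\tau$ vanish at $m'$ equispaced points of $[0,1]$. These are at most $m/2$ homogeneous linear constraints on $\tau\in[-1,1]^m$. A vertex of the resulting polytope has at least $m/2$ coordinates equal to $\pm1$. Changing its sign if necessary, we obtain a feasible $\tau$ with at least $m/4$ coordinates equal to $-1$. Thus $P\{\chi_\tau(Z)=-1\}\ge c$ for a constant $c>0$.

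Apply the remainder formula for polynomial interpolation at $r$ consecutive zeros of $F_\tau$. With Step~1, for small $h$,
\[
\|F_\tau\|_\infty\le C_r'(m'h)^{-r}\le C_r''h^{(d-1)r}.
\]
Take $h\asymp J^{-\delta/(2\beta)}$. Since $d\ge2$, we can fix $r$ so large that $J\|F_\tau\|_\infty^2\to0$ as $J\to\infty$.

\paragraph{Step 3: conclusion.}
Let $\eta=1/2+\kappa h^\beta(\chi_\tau+1/2)$, which defines a law in $\mathcal P_\beta$ for small $\kappa$. For all $b$ and $w$,
\[
|E\{\chi_\tau(Z)(b+w^\top\tilde X)\}|=\Big|\sum_jw_jF_\tau(t_j)\Big|\le|w|J^{1/2}\|F_\tau\|_\infty,\qquad E(b+w^\top\tilde X)^2\ge\sigma^2|w|^2 .
\]
Let $Q_{\mathcal W}$ be the least squares projection of $\chi_\tau(Z)$ on $\{b+w^\top\tilde X:b\in\R,\ w\in\mathcal W\}$. The last display gives $EQ_{\mathcal W}^2\le J\|F_\tau\|_\infty^2/\sigma^2\to0$, uniformly in $\mathcal W$.

We have $f_{\mathcal W}=1/2+\kappa h^\beta(Q_{\mathcal W}+1/2)$. By Chebyshev's inequality, $H_{\mathcal W}=1$ with probability $1-o(1)$, uniformly in $\mathcal W$. On the event $\{\chi_\tau(Z)=-1\}$, we have $2\eta(Z)-1=-\kappa h^\beta$. Hence
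\[
\inf_{\mathcal W}\Ex(H_{\mathcal W})\ge\kappa h^\beta\{c-o(1)\}\gtrsim J^{-\delta/2},
\]
which exceeds $J^{-\delta}$ for large $J$. \qed

\end{document}
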